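\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Ginibre statistics at typical bulk points of non-Hermitian sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n=A_n+iU_nB_nU_n^*$, where $U_n$ is Haar unitary and $A_n,B_n$ are deterministic Hermitian matrices with bounded norms and limiting spectral distributions. Assume that neither limit is a point mass and that they do not both consist of $2$ atoms. The limiting Brown measure is then carried by finitely many points and an open set, the bulk. We prove that in the bulk the rescaled eigenvalues converge to the Ginibre point process, and that the entries of their Schur form, which determine the angles between the eigenvectors, converge to independent Gaussians. The point of observation may be chosen anywhere outside a vanishing proportion of a disc that shrinks to a bulk point and has radius much larger than $\sqrt{\log n/n}$.
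\end{abstract}

\maketitle

\section{Introduction}

Let $A_n,B_n$ be deterministic Hermitian $n\times n$ matrices with bounded norms, whose spectral distributions converge to $\mu_p,\mu_q$. Let $U_n$ be Haar unitary. The matrices
\[
X_n=A_n+iU_nB_nU_n^*
\]
converge in $*$-moments to $X=p+iq$, where $p,q$ are Hermitian and freely independent with laws $\mu_p,\mu_q$. The Brown measure of $X$ predicts the distribution of the eigenvalues of $X_n$ on scale $1$. It does not describe individual eigenvalues or their eigenvectors.

When $p$ and $q$ both have $2$ atoms, Zhou \cite{Z1,Z2} computed the Brown measure, found that it lies on a hyperbola, and proved that the eigenvalues follow it. For more atoms, his simulations \cite{Z3} and the quaternionic formalism of \cite{JN,BSS} point to a two-dimensional spectrum. The Brown measure has been studied for semicircular $q$ in \cite{HH} and for free Poisson $q$ in \cite{LNSZ}, and convergence to the Brown measure is known for polynomials in GUE matrices \cite{CKMYZ}.

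On scale $n^{-1/2}$, a two-dimensional spectrum is expected to look like that of the Ginibre ensemble \cite{Gin}. This is known for random normal matrices, which are determinantal \cite{AHM}. It is also known for matrices with independent entries, by comparison with Gaussian or Gaussian-divisible ensembles \cite{TV,MO}. For the Hermitian sum $A_n+U_nB_nU_n^*$, bulk universality was proved in \cite{CL} using Dyson Brownian motion. These methods do not apply directly to $X_n$, which has no Gaussian component and no known eigenvalue density. Angles between eigenvectors were computed for the Ginibre ensemble in \cite{BZ,BD}, and their universality for a class of bi-invariant ensembles was conjectured in \cite{BZ}.

In this paper we determine the local statistics of $X_n$, under the assumption that neither of $\mu_p,\mu_q$ is a point mass and that they do not both consist of $2$ atoms. The assumption is necessary, since otherwise the Brown measure lies on a line or a hyperbola. No density is required, so $A_n$ and $B_n$ may be linear combinations of finitely many projections.

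The Brown measure is carried by a finite set and an open set $\Omega$, on which it has a positive analytic density $\rho$. Let $z_0\in\Omega$ and let $z$ be near $z_0$. Restrict $X_n$ to the span of $k$ eigenvectors with eigenvalues within $O(n^{-1/2})$ of $z$, and write the restriction as an upper triangular matrix $Z$ in an orthonormal basis. Theorem \ref{thm:main} states that in the limit, the diagonal entries of
\[
\sqrt{\pi\rho(z_0)n}\,(Z-z)
\]
have the correlation functions of the Ginibre point process, and the entries above the diagonal are independent standard complex Gaussians. This holds for all $z$ outside a vanishing proportion of the disc $D(z_0,\delta_n)$, whenever $\sqrt{\log n/n}\ll\delta_n\ll1$. We do not prove it for every prescribed $z$.

The key tool is a deformation of $U_n$ that moves $Z$ by a prescribed amount of order $n^{-1/2}$ and leaves the other nearby eigenvalues almost unchanged. Its Jacobian shows that in a disc, every local limit is a mixture of determinantal processes whose kernels are dominated by a Bergman kernel. The Brown density is exactly the largest density that this domination allows, and this forces the Ginibre kernel.

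Several ingredients adapt known ideas. Counting eigenvectors by a partial Schur decomposition goes back to \cite{EKS} and is central in \cite{MO}. Comparison with a Bergman kernel is standard for normal matrices \cite{AHM}. Lemma \ref{lem:factor} is a matrix form of the resolvent factorization in \cite{Haa}, and Lemma \ref{lem:global} uses Gaussian regularization in the spirit of \cite{Sn}. The statements about the Brown measure and about convergence on scale $1$ are auxiliary. We prove them to keep the paper self-contained and claim no priority for them.

Section \ref{sec:prelim} recalls standard facts, and Section \ref{sec:notation} fixes notation and outlines the proof. Section \ref{sec:det} computes the logarithmic potential in the bulk. Section \ref{sec:count} counts invariant subspaces, and Section \ref{sec:move} constructs the deformation. Section \ref{sec:main} combines these results into the main theorem.

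\section{Preliminaries}\label{sec:prelim}

\subsection{Brown measure}
For $y$ in a tracial von Neumann algebra $(M,\tau)$, the Fuglede--Kadison determinant is $\Delta(y)=\exp\tau(\log|y|)$. It is multiplicative. The Brown measure $\mu_y$ is characterized by $\log\Delta(z-y)=\int\log|z-w|\,d\mu_y(w)$. By \cite{Brown},
\begin{equation}\label{eq:weyl}
\int w^m\,d\mu_y=\tau(y^m),\qquad \int|w|^{2m}\,d\mu_y\le\|y^m\|_2^2 .
\end{equation}

\subsection{Haar unitaries}
Let $W$ be Haar distributed on $U(n)$. We use three standard facts.
\begin{enumerate}
\item[(H1)] A function of $W$ that is $1$-Lipschitz for the Hilbert--Schmidt norm deviates from its mean by more than $\epsilon$ with probability at most $Ce^{-cn\epsilon^2}$ \cite{Meckes}.
\item[(H2)] If $\dim F_1+\dim F_2\le(1-\epsilon)n$, then the smallest angle between $F_1$ and $WF_2$ is at least $c(\epsilon)>0$, except with exponentially small probability.
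\item[(H3)] Let $M_1,\dots,M_m$ be bounded deterministic matrices with normalized traces tending to $0$, and let $u,v$ be bounded deterministic vectors. For alternating signs and $m\ge0$, we have $\langle u,W^{\pm1}M_1W^{\mp1}\cdots M_mW^{*}v\rangle\to0$ in probability.
\end{enumerate}
Fact (H2) is the usual bound on the extreme singular values of a rectangular Gaussian matrix. For (H3), reveal $W$ one vector at a time. Each factor $W^{\pm1}$ acts on a vector almost orthogonal to those already revealed, so it produces an almost uniformly distributed vector. The next $M_j$ sends this to a vector almost orthogonal to it and to all earlier ones.

\section{Notation and Outline of Proof}\label{sec:notation}

We usually omit the index $n$. We take $A=\diag(\alpha_i)$ and $B=\diag(\beta_i)$, of norm at most $1$, with spectral distributions $\mu_A,\mu_B$. Put $P=A$, $Q=UBU^*$ and $\chi(z)=\det(z-X_n)$. Let $\mu$ be the Brown measure of $X$ and let $L(z)=\log\Delta(z-X)$. We always write $z=x+iy$.

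Replacing $X_n$ by $i$ times its entrywise conjugate exchanges the roles of $A$ and $B$. So we assume throughout that \emph{the support of $\mu_p$ has at least $2$ points and the support of $\mu_q$ has at least $3$ points.}

The set
\[
E=\{z:\mu_p(\{x\})+\mu_q(\{y\})\ge1\}
\]
is finite. For $z\notin E$, apply (H2) to the spectral subspaces of short intervals around $x$ and $y$. Except with exponentially small probability,
\begin{equation}\label{eq:gap}
\|(P-x)v\|+\|(Q-y)v\|\ge c(z)\|v\|\qquad\text{for all }v .
\end{equation}

For $\theta\in(0,1)$, $s>0$ and $g_1,g_2\in\R$, define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_p(t)&=1-\theta-2g_1(t-x)+\tfrac{\theta}{s}(t-x)^2,\\
\kappa_q(t)&=\theta-2g_2(t-y)+\tfrac{1-\theta}{s}(t-y)^2 .
\end{aligned}
\end{equation}

\begin{definition}
The parameters $(\theta,s,g_1,g_2)$ are a \textbf{solution at $z$} if $\kappa_p,\kappa_q>0$ on $\R$ and $\mu_p/\kappa_p$, $\mu_q/\kappa_q$ are probability measures with means $x$, $y$. The solution is \textbf{interior} if $g_1^2+g_2^2<\theta(1-\theta)/s$. Its \textbf{value} $\hat L(z)$ is given by
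\[
2\hat L(z)=\int\log\kappa_p\,d\mu_p+\int\log\kappa_q\,d\mu_q+\log s .
\]
\end{definition}

Integrating \eqref{eq:kappa} shows that both probability measures then have variance $s$. They will turn out to describe an eigenvector with eigenvalue $z$ in the eigenbases of $P$ and $Q$.

The proof has four steps:
\begin{enumerate}
\item Show that $L=\hat L$ at interior solutions, and that these carry $\mu$ outside $E$.
\item Write the law of $X_n$, marked with $k$ eigenvectors, as an explicit measure multiplied by a determinant.
\item Move the marked eigenvalues and show that the characteristic polynomial of the others barely changes.
\item Compare the resulting conditional laws with a Bergman kernel.
\end{enumerate}

\section{The Determinant in the Bulk}\label{sec:det}

The first lemma is the step that fails when both measures have $2$ atoms.

\begin{lemma}\label{lem:ift}
Every solution extends to a locally unique real-analytic family of solutions on a disc, and $\nabla\hat L=(g_1,g_2)$. For large $n$, the equations with $\mu_A,\mu_B$ in place of $\mu_p,\mu_q$ have solutions on this disc that converge to this family with all derivatives.
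\end{lemma}

\begin{proof}
Write $\kappa_p=\sum c_j(t-x)^j$, $h_j=\int(t-x)^j\kappa_p^{-2}d\mu_p$ and $\mathsf H_p=(h_{i+j})_{i,j=0}^2$. The equation for the mean is $c_0h_1+c_1h_2+c_2h_3=0$. Hence
\[
4c_0c_2h_1h_3\le c_1^2h_2^2<4c_0c_2h_2^2 .
\]
A variation of the parameters in the kernel of the linearized equations satisfies $\mathsf H_p\dot c=-(0,0,\dot s)$, where $\dot c_0=-\dot\theta$. Multiplying by the adjugate gives
\[
-\dot\theta\det\mathsf H_p=\dot s\,(h_2^2-h_1h_3).
\]
The same holds for $q$, with $+\dot\theta$. Since $\det\mathsf H_p\ge0$ and $\det\mathsf H_q>0$, we get $\dot\theta=\dot s=0$, and then $\dot g_1=\dot g_2=0$. The implicit function theorem applies. Finally, the expression for $\hat L$ is stationary in all four parameters at a solution, which gives the gradient.
\end{proof}

Given a solution and $\sigma>0$, keep $\theta$ in \eqref{eq:kappa} and replace $s$ by $\sigma$. Choose $g_1,g_2$ to maximize $\int\log\kappa_p\,d\mu_p$ and $\int\log\kappa_q\,d\mu_q$ subject to $\kappa_p,\kappa_q\ge0$ on $\R$. Call the resulting polynomials $\kappa_p^{z,\sigma},\kappa_q^{z,\sigma}$, and put
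\[
\Phi(z,\sigma)=\int\log\kappa_p^{z,\sigma}d\mu_p+\int\log\kappa_q^{z,\sigma}d\mu_q+\log\sigma .
\]

\begin{lemma}\label{lem:convex}
The function $\Phi$ is convex in $\log\sigma$ and smooth near $\sigma=s$. It has a non-degenerate minimum in $\sigma$ at $s$, equal to $2\hat L(z)$.
\end{lemma}

\begin{proof}
The competing polynomials for $p$ are $\frac\theta\sigma|t-\omega|^2$ with $|\omega-x|^2=\sigma(1-\theta)/\theta$. The maximum of the subharmonic function $\int\log|t-\omega|^2d\mu_p$ on a circle is convex in the logarithm of the radius. The same holds for $q$, which gives convexity.

At $\sigma=s$ the maximizers are the given $g_1,g_2$, and they are non-degenerate. The first derivative of $\Phi$ in $\log\sigma$ is $-\theta-(1-\theta)+1=0$. Since $s=c_0h_2+c_1h_3+c_2h_4$, the contribution of $p$ to the second derivative is
\[
c_2s-c_2^2h_4+c_2^2h_3^2/h_2=c_2h_2\,\kappa_p(x+h_3/h_2)>0 ,
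\]
and likewise for $q$.
\end{proof}

For an interior solution, choose $g_3>0$ with $|g|^2=g_1^2+g_2^2+g_3^2=\theta(1-\theta)/s$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices and $\mathbf g=\sum g_j\sigma_j$. Put
\begin{align*}
\mathbf a(t)&=(1-\theta)\mathbf g^{-1}-(t-x)\sigma_1,&\mathbf a_0&=\mathbf g^{-1}\mathbf a^{-1}-1,\\
\mathbf b(t)&=\theta\mathbf g^{-1}-(t-y)\sigma_2,&\mathbf b_0&=\mathbf g^{-1}\mathbf b^{-1}-1 .
\end{align*}

\begin{lemma}\label{lem:factor}
We have $\int\mathbf a_0\,d\mu_p=\int\mathbf b_0\,d\mu_q=0$, and
\[
\int\mathbf a_0\mathbf a_0^*\,d\mu_p=\frac\theta{1-\theta},\qquad \int\mathbf b_0\mathbf b_0^*\,d\mu_q=\frac{1-\theta}\theta .
\]
For any Hermitian $P',Q'$, put $\mathbf H=\sigma_1\otimes(P'-x)+\sigma_2\otimes(Q'-y)$ and $\mathbf y=\mathbf b_0(Q')\mathbf a_0(P')$. Then
\begin{equation}\label{eq:factor}
(\mathbf y-1)\,\mathbf a(P')=\mathbf g^{-1}\mathbf b(Q')^{-1}\mathbf H .
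\end{equation}
The same identity holds with $(\mathbf a,P')$ and $(\mathbf b,Q')$ exchanged.
\end{lemma}

\begin{proof}
We have $\mathbf a^2=\frac s\theta\kappa_p$. Hence $\int\mathbf a^{-1}d\mu_p=\mathbf g$ and $\int\mathbf a^{-2}d\mu_p=\theta/s$, and similarly for $\mathbf b$. This gives the moments. Since $\mathbf H=\mathbf g^{-1}-\mathbf a-\mathbf b$, we have $\mathbf a_0\mathbf a=\mathbf b+\mathbf H$ and $\mathbf b_0\mathbf b=\mathbf a+\mathbf H$. These give \eqref{eq:factor}.
\end{proof}

Next we bound the determinant from above. Put $e_p(t)=(1,t-x)^T$ and $e_q(t)=(1,-i(t-y))^T$. A positive definite $2\times2$ matrix $K$ and positive functions $h_p,h_q$ are \emph{admissible at $z$} if
\[
\int h_pe_pe_p^*\,d\mu_p\le K,\qquad\int h_qe_qe_q^*\,d\mu_q\le K .
\]
Their \emph{cost} is $\log\det K-\int\log h_p\,d\mu_p-\int\log h_q\,d\mu_q$. A solution gives the admissible triple $(\diag(1,s),1/\kappa_p,1/\kappa_q)$, of cost $2\hat L(z)$.

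\begin{lemma}\label{lem:moment}
If a triple is admissible at $z$ for $\mu_A,\mu_B$, with cost $\mathcal C$, then $\E|\chi(z)|^2\le(n+1)^6e^{n\mathcal C}$.
\end{lemma}

\begin{proof}
The matrix $(X_n-z)U$ has entries $\det(e_q(\beta_j),e_p(\alpha_i))\,U_{ij}$. Multiply $e_p,e_q$ by $\sqrt{h_p}K^{-1/2}$ and $\sqrt{h_q}K^{-1/2}$. It then suffices to prove that
\[
\E\,|\det(\langle a_i,b_j\rangle U_{ij})|^2\le(n+1)^6
\]
whenever $a_i,b_j\in\C^2$ satisfy $\frac1n\sum a_ia_i^*\le1$ and $\frac1n\sum b_jb_j^*\le1$.

This determinant is $\langle\omega_a,(U\otimes1)\omega_b\rangle$, where $\omega_a=\bigwedge_i(\mathrm e_i\otimes a_i)$ and $\mathrm e_i$ is the standard basis. By skew duality \cite{Howe},
\[
\textstyle\bigwedge^n(\C^n\otimes\C^2)=\bigoplus_{l\le n/2}E_l\otimes F_l .
\]
Here $F_l$ is the $U(2)$-module of highest weight $(n-l,l)$, and the $E_l$ are inequivalent irreducible $U(n)$-modules with
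\[
\dim E_l=\tbinom nl^2-\tbinom n{l-1}^2\ge\tbinom nl^2/(n+1).
\]
By Schur orthogonality, the second moment is at most $\sum_l\|\omega_a^l\|^2\|\omega_b^l\|^2/\dim E_l$, where $\omega^l$ is the component in $E_l\otimes F_l$.

For an orthonormal basis $\xi,\xi'$ of $\C^2$, the component of $\omega_a$ of weight $(n-l,l)$ has squared norm equal to the coefficient of $t^l$ in $\prod_i(|\langle\xi,a_i\rangle|^2+t|\langle\xi',a_i\rangle|^2)$. For $t>0$ this product is at most $(1+t)^n$, by the arithmetic--geometric mean inequality. So the coefficient is at most $\inf_t t^{-l}(1+t)^n\le(n+1)\binom nl$. Averaging over the basis and using $\dim F_l\le n+1$ gives $\|\omega_a^l\|^2\le(n+1)^2\binom nl$. The same holds for $b$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:global}
We have $\frac1n\log|\chi|\to L$ in $L^1_{\rm loc}$, in probability. In particular, the empirical eigenvalue distribution converges to $\mu$ in probability.
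\end{lemma}

\begin{proof}
The functions $u_n=\frac1n\log|\chi|$ are bounded in $L^2_{\rm loc}$, so it suffices to prove convergence in probability for almost every $z$. We may assume that $z\notin E$ and that $L(z)$ and all $\E u_n(z)$ are finite. Convergence of the singular value distribution gives $u_n(z)\le L(z)+o(1)$.

Put $F(M)=\det((A-z)M+iMB)$, so that $|F(U)|=|\chi(z)|$. Let $G$ have independent complex Gaussian entries of variance $1/n$, and put
\[
u_n^\epsilon=\tfrac1n\E_G\log|F(U+\epsilon G)|\ge u_n(z).
\]
For independent Haar $U_1,U_2$, the function $\E\log|F(U_1\diag(w)U_2)|$ is plurisubharmonic in $w$ and depends only on the $|w_i|$. It therefore increases in each $|w_i|$. The law of $U+\epsilon G$ is bi-invariant, so
\[
\E(u_n^\epsilon-u_n(z))\le\E\log\|U+\epsilon G\|\le3\epsilon .
\]
By Markov's inequality, it remains to show that $u_n^\epsilon\ge L(z)-o(1)$ in probability for each fixed $\epsilon$.

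We are adding independent Gaussians of variances $\epsilon^2|\alpha_i+i\beta_j-z|^2/n$ to the entries of $(X_n-z)U$. By subharmonicity, discarding an independent complex Gaussian summand can only decrease $\E\log|\det|$. Let $e$ be the spectral projection $1(|A-x|\ge\delta)$. Let the columns of $N,N'$ be the right and left singular vectors of $(X_n-z)U$ for its $m$ singular values below $\eta$. Keep only the summand $\epsilon\delta\,eN'G_mN^*$, where $G_m$ is distributed as an $m\times m$ corner of $G$.

For small $\delta,\eta$, inequality \eqref{eq:gap} gives $N'^*eN'\ge c$. In the singular bases the perturbed matrix is block triangular. By subharmonicity again, we may delete the deterministic part of its $m\times m$ block. Thus, summing over the singular values $\varsigma_i$,
\[
u_n^\epsilon\ge\frac1n\sum_{\varsigma_i\ge\eta}\log\varsigma_i+\frac mn\Big(\log(c\epsilon\delta)+\frac12\log\frac mn-C\Big).
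\]
The right side tends to $L(z)$ as $n\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:potential}
Every triple admissible at $z$ has cost at least $2L(z)$. For an interior solution, $L(z)=\hat L(z)$.
\end{proposition}

\begin{proof}
By approximation we may assume that $h_p,h_q$ are continuous and positive and that the two inequalities are strict. The triple is then admissible for $\mu_A,\mu_B$ on a neighborhood of $z$. Lemmas \ref{lem:moment} and \ref{lem:global} give the bound almost everywhere there, and the sub-mean inequality gives it at $z$.

For an interior solution, take $P'=p$ and $Q'=q$ in \eqref{eq:factor}. Taking determinants gives $L(z)=\hat L(z)+\log\Delta(1-\mathbf y)$. By freeness, $\mathbf y^m$ has trace $0$ and $\|\mathbf y^m\|_2=1$ for $m\ge1$. By \eqref{eq:weyl}, $\mu_{\mathbf y}$ lies in the closed unit disc and $\log\Delta(1-r\mathbf y)=0$ for $0<r<1$. Upper semicontinuity gives $\log\Delta(1-\mathbf y)\ge0$. So $L(z)\ge\hat L(z)$, and the first assertion gives equality.
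\end{proof}

Thus $\mu$ has the analytic density $\rho=\frac1{2\pi}\nabla^2\hat L$ on the open set where an interior solution exists.

\begin{definition}\label{def:bulk}
The \textbf{bulk} $\Omega$ is the set of $z$ at which an interior solution exists and $\rho(z)>0$.
\end{definition}

A solution satisfies $\mu_p(\{x\})<\kappa_p(x)=1-\theta$ and $\mu_q(\{y\})<\theta$. Hence $\Omega\cap E=\emptyset$.

\section{Counting Invariant Subspaces}\label{sec:count}

Fix $k$. Let the columns of $V_A$ be an orthonormal basis of a $k$-dimensional subspace $\cV$, and let $V_B=U^*V_A$. Put $b_A=(1-V_AV_A^*)AV_A$ and $\Sigma_A=b_A^*b_A$, and define $b_B,\Sigma_B$ likewise. The subspace $\cV$ is invariant under $X_n$ exactly when $Ub_B=ib_A$. In that case $\Sigma_A=\Sigma_B=:\Sigma$, and
\[
X_n=\begin{pmatrix}Z&2b_A^*\\0&Y\end{pmatrix}\ \text{on }\cV\oplus\cV^\perp,\qquad Z=V_A^*AV_A+iV_B^*BV_B .
\]
We call $(V_A,V_B)$ the \emph{base point}. If $\Sigma>0$, its \emph{fibre} is the set of unitaries $U$ with $UE_B=E_A$, where
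\[
E_A=(V_A,\ ib_A\Sigma^{-1/2}),\qquad E_B=(V_B,\ b_B\Sigma^{-1/2}).
\]
The fibre is a coset of $U(n-2k)$, and we give it the Haar probability measure $dU$.

A \emph{$k$-tuple} consists of $U$, an ordered list $\lambda_1,\dots,\lambda_k$ of distinct simple eigenvalues, and a Gram--Schmidt basis $V_A$ of their eigenvectors. Then $Z=\diag(\lambda)+T$ with $T$ strictly upper triangular. Let $\M_k$ be the expected counting measure on $k$-tuples, where the basis vectors are given independent uniform phases.

\begin{lemma}\label{lem:kr}
On $\{\Sigma>0\}$ we have $d\M_k=\prod_j|\det(\lambda_j-Y)|^2\,dU\,d\mathfrak m_k$. Here $\mathfrak m_k$ is obtained from
\begin{equation}\label{eq:base}
c_{n,k}\det\Sigma^{2k-n}\,\delta(\Sigma_A-\Sigma_B)\,dV_A\,dV_B,\qquad c_{n,k}\le C_k,
\end{equation}
by passing to Schur bases, and $dV_A,dV_B$ are the uniform probability measures on orthonormal frames. Almost surely, every eigenvalue having an eigenvector with $\Sigma>0$ is simple.
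\end{lemma}

Delta functions denote coarea measures on the set where the constraints form a submersion. Passing to Schur bases inserts a constant times $\prod_{i<j}|\lambda_i-\lambda_j|^2\,\delta(Z_{ij}:i>j)$. It multiplies the integral of a non-negative $U(k)$-invariant function by at most $k!$.

\begin{proof}
Apply the coarea formula to the section $\cV\mapsto b_A+iUb_B$ over the Grassmannian. Its derivative at a zero is $M\mapsto YM-MZ$, with real Jacobian $\prod_j|\det(\lambda_j-Y)|^2$. If $V_A$ is uniform and $U$ is Haar, then $V_B$ is uniform and independent of $V_A$. Given both, $Ub_B$ is uniform among matrices with columns in $\cV^\perp$ and Gram matrix $\Sigma_B$. Up to factors depending only on $k$, the image of Lebesgue measure under $b\mapsto b^*b$ and the volume of the Grassmannian are
\[
\frac{\pi^{k(n-k)}\det\Sigma^{n-2k}\,d\Sigma}{\prod_{j=1}^k(n-k-j)!}\qquad\text{and}\qquad\frac{\pi^{k(n-k)}}{\prod_{j=1}^k(n-j)!}.
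\]
This gives \eqref{eq:base}.

Now let $k=1$. Where $\Sigma_A-\Sigma_B$ is a submersion, the invariant pairs $(U,\cV)$ form a manifold of dimension $n^2$. Multiple eigenvalues are critical points of its projection to $U(n)$, so Sard's theorem excludes them. At the remaining pairs, $V_A$ and $V_B$ are both critical for the non-constant functions $\Sigma_A,\Sigma_B$. This condition has codimension at least $2$ in place of $1$, so these pairs form a semialgebraic set of dimension less than $n^2$.
\end{proof}

Let $v_i$ be the rows of $V_A$. For a function $\Gamma$ from $[-1,1]$ to the positive $k\times k$ matrices, put
\[
J_A(\Gamma)=\int\log\det\Gamma\,d\mu_A-\sum_iv_i\Gamma(\alpha_i)v_i^*+k ,
\]
and define $J_B$ likewise.

\begin{lemma}\label{lem:cheb}
Let $\mathcal F$ be a set of pairs $(\Gamma_A,\Gamma_B)$ with $c\le\Gamma_A,\Gamma_B\le C$, lying in a vector space of bounded dimension. Put $I=\sup_{\mathcal F}(J_A(\Gamma_A)+J_B(\Gamma_B))+\log\det\Sigma$. Then the integral of $e^{nI}$ against \eqref{eq:base} is at most $n^{C}$.
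\end{lemma}

\begin{proof}
By taking a $1/n$-net we reduce to a single pair. Let $G_A$ have independent rows with densities proportional to $\exp(-ng\Gamma_A(\alpha_i)g^*)$, and define $G_B$ likewise. By Stirling's formula, $\int\delta(V^*V-1)\,d^{2nk}V=n^{O(1)}(\pi e/n)^{nk}$. Hence $e^{nJ_A}dV_A$ is $n^{O(1)}\delta(G_A^*G_A-1)$ times the law of $G_A$.

It therefore suffices to bound by $n^C$ the density of $G_A^*G_A$ and the joint density of $G_B^*B^jG_B$, $j=0,1,2$. The characteristic function of the latter at $(\Theta_0,\Theta_1,\Theta_2)$ has modulus at most
\[
\prod_i\big(1+cn^{-2}\|\Theta_0+\beta_i\Theta_1+\beta_i^2\Theta_2\|^2\big)^{-1/2}\le(1+cn^{-2}\|\Theta\|^2)^{-cn},
\]
because there are $cn$ disjoint triples of well separated $\beta_i$. Fourier inversion gives the bound. For $G_A^*G_A$ only $\Theta_0$ occurs, and no separation is needed.
\end{proof}

\begin{proposition}\label{prop:full}
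The Brown measure is carried by $\Omega\cup E$.
\end{proposition}

\begin{proof}
Let $z\notin E$ lie in the support of $\mu$. Let $\Lambda_p(s)$ be the supremum of $\int\log\kappa\,d\mu_p$ over the polynomials $\kappa\ge0$ on $\R$ of degree at most $2$ with $\kappa(x)+s\kappa''/2=1$. Define $\Lambda_q$ likewise.

\emph{Step 1: for some $s>0$ we have $\Lambda_p(s)+\Lambda_q(s)+\log s\le2L(z)$.} By \eqref{eq:gap}, eigenvectors with eigenvalues near $z$ have $\Sigma\in[c,1]$. If the claim fails, compactness gives a finite family $\mathcal F$ of positive polynomials with $I\ge2L(z)+3\epsilon$ at all these base points. By Lemmas \ref{lem:kr} and \ref{lem:cheb}, with high probability every eigenvalue $\lambda$ near $z$ has $\frac1n\log|\chi'(\lambda)|\ge L(z)+\epsilon$. But by Lemma \ref{lem:global} there are eigenvalues $\lambda\to z$. Truncating the logarithm shows that they satisfy $\frac1n\log|\chi'(\lambda)|\le L(z)+o(1)$, a contradiction.

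\emph{Step 2: an optimal triple.} Let $1/h_p$ and $1/h_q$ attain the two suprema. The first-order conditions say that $h_p,h_q$ and $K=\diag(1,s)$ are admissible. By Step 1 and Proposition \ref{prop:potential}, their cost is minimal and equals $2L(z)$.

Since $\log\det$ is concave, the triple is still minimal when $\log\det$ is replaced by its tangent at $K$. That problem is convex and strictly feasible, so it has Lagrange multipliers $H_p,H_q\ge0$. They satisfy $H_p+H_q=K^{-1}$, together with
\[
1/h_p=e_p^*H_pe_p\quad\mu_p\text{-a.e.},\qquad\Big(K-\int h_pe_pe_p^*\,d\mu_p\Big)H_p=0,
\]
and the same for $q$. In particular $\Tr KH_p=1$. So $\kappa_p=e_p^*H_pe_p$ and $\kappa_q=e_q^*H_qe_q$ have the form \eqref{eq:kappa}, with $\theta\in[0,1]$ and $g_1^2+g_2^2\le\theta(1-\theta)/s$. Taking real parts, $K-\int h_pe_pe_p^*d\mu_p$ annihilates the real coefficient matrix of $\kappa_p$. Thus the equations for $p$ hold if $0<\theta<1$ and $\kappa_p>0$, and likewise for $q$.

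\emph{Step 3: $\mu$ is absolutely continuous outside $E$.} Let $z'$ be near $z$. Multiply $h_p$ by a linear polynomial near $1$, so that the mass of $h_p\mu_p$ is unchanged and its first moment changes by $x'-x$. Write the change of its second moment as $x'^2+s'-x^2-s$. Multiply $h_q$ by a quadratic polynomial near $1$ so that its three moments change by $0$, $y'-y$ and $y'^2+s'-y^2-s$.

With $\diag(1,s')$, this gives a triple admissible at $z'$ whose cost is smooth in $z'$. So a smooth function touches $L$ from above at $z$. Jensen's formula gives $\mu(D(z,r))=O(r^2)$. Since $z$ was arbitrary, the claim follows.

\emph{Step 4: the degenerate cases occupy zero area.} If $\theta=0$, then $x$ is the mean of $\mu_p$. If $\theta=1$, then $y$ is the mean of $\mu_q$.

Suppose that $0<\theta<1$ and $\kappa_p$ has a real zero $\omega$. Then $g_2=0$, and $\kappa_q$ is a multiple of $(t-y)^2+b^2$, where $b>0$ and
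\[
\int\frac{t-y}{(t-y)^2+b^2}\,d\mu_q=0 .
\]
By analyticity, for almost every $y$ there are only countably many such $b$. Each determines $\kappa_q$, hence $\theta$, $s$ and $|x-\omega|$. Step 2 gives $(t-\omega)^{-1}\in L^2(\mu_p)$ and $\int(t-\omega)^{-1}d\mu_p=\frac\theta s(x-\omega)$. Two such functions with different $\omega$ and equal integrals are orthogonal, so there are only countably many $\omega$, and countably many $x$. The case of $\kappa_q$ is symmetric. By Fubini's theorem, the closed set of points of the support that have no solution has zero area.

There remain the solutions with $g_1^2+g_2^2=\theta(1-\theta)/s$. Countably many families from Lemma \ref{lem:ift} cover all solutions. On each family, this equality holds either on a null set or identically. In the latter case put $G=g_1-ig_2$, $w_1=x+(1-\theta)/G$ and $w_2=iy+\theta/G$. Then $w_1\notin\R$, $w_2\notin i\R$, and
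\[
\int\frac{d\mu_p(t)}{w_1-t}=G=\int\frac{d\mu_q(t)}{w_2-it},\qquad w_1+w_2-1/G=z .
\]
If $\bar\partial G\ne0$, the first two equations make $\partial(w_1,w_2,G)$ a multiple of $\bar\partial(w_1,w_2,G)$, which contradicts the third. So $G=2\partial\hat L$ is holomorphic and $\hat L$ is harmonic. Since $L\le\hat L$ with equality at $z$, the maximum principle makes $L$ harmonic near $z$. This is impossible on the support of $\mu$.

Thus $\mu$-almost every point outside $E$ has an interior solution. The set where $\rho=0$ has no mass.
\end{proof}

From now on fix $z_0\in\Omega$, an interior solution at $z_0$, and a small disc $\mathcal D$ around $z_0$. Let $\kappa_A,\kappa_B,s,L_n$ be the polynomials, variance and value of the solutions for $\mu_A,\mu_B$ in Lemma \ref{lem:ift}, and put $\rho_n=\frac1{2\pi}\nabla^2L_n$.

Apply Lemma \ref{lem:moment}, Markov's inequality, and the sub-mean inequality on discs of radius $1/n$. For each $d$ there is $C$ such that, with probability at least $1-n^{-d}$,
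\begin{equation}\label{eq:upper}
|\chi|\le n^Ce^{nL_n}\quad\text{on }\mathcal D .
\end{equation}
Now apply the maximum principle on a circle of radius $O(1/n)$ around $\lambda_j$ that stays at distance at least $1/n$ from $\lambda_1,\dots,\lambda_k$. For tuples near $z_0$ we obtain
\begin{equation}\label{eq:upperY}
|\det(\lambda_j-Y)|\le n^{C}e^{nL_n(\lambda_j)} .
\end{equation}

Let $z=z_n\to z_0$ be any deterministic sequence of \emph{centres}, and take $\kappa_A,\kappa_B,s$ at $z$. Define
\[
\dev=\sum_{j=0}^4\Big\|V_A^*A^j\kappa_A(A)^{-1}V_A-\int t^j\kappa_A^{-2}d\mu_A\Big\|+(\text{the same for }B).
\]
Note that $\|Z-z\|+\|\Sigma-s\|\le C\dev$.

Let $\mathcal L(Z)$ be the trace of the second-order Taylor polynomial of $2L_n$ at $z$, evaluated at the matrix increments $\xi_A=\Re Z-x$ and $\xi_B=\Im Z-y$. We have $\Tr(\Re T)^2=\Tr(\Im T)^2=\frac12\Tr TT^*$ and $\Tr(\Re T\,\Im T)=0$. Therefore
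\begin{equation}\label{eq:taylor}
\mathcal L(Z)=\sum_j\mathcal L(\lambda_j)+\pi\rho_n(z)\Tr TT^* .
\end{equation}
A set of tuples is \emph{negligible} if its $\M_k$-measure is $O(n^{-d})$ for every $d$.

\begin{lemma}\label{lem:ld}
There is $\delta>0$ with the following property. Among tuples with $\|Z-z_0\|\le\delta$ and $|\lambda_j-z|=O(n^{-1/2})$, those with $\dev>n^{-1/3}$ are negligible. So is any subset that has Haar measure $O(e^{-\sqrt n})$ in every fibre.

Moreover, if $\mathcal D$ is small, then for each $d$ there is $C$ such that, with probability at least $1-n^{-d}$, every eigenvalue $\lambda\in\mathcal D$ satisfies
\begin{equation}\label{eq:lower}
|\chi'(\lambda)|\ge n^{-C}e^{nL_n(\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gap} we may assume $\Sigma\ge c$. We use Lemma \ref{lem:cheb}, where $\kappa_A\Gamma_A$ and $\kappa_B\Gamma_B$ range over matrix polynomials of degree at most $4$. We claim that
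\begin{equation}\label{eq:rate}
I\ge2\sum_jL_n(\lambda_j)+c\dev^2-C/n .
\end{equation}
Put $r=\|Z-z\|+\|\Sigma-s\|$, and suppose first that $r$ is less than a small constant $r_0$.

Form $\Phi$ and the polynomials of Lemma \ref{lem:convex} from $\mu_A,\mu_B$. Linearize these polynomials in $(z,\sigma)$ at $(z,s)$, and substitute $\xi_A,\xi_B,\Sigma-s$ for the increments. Take the results as $\Gamma_A,\Gamma_B$. When $k=1$, the quantity $J_A+J_B+\log\Sigma$ agrees with $\Phi$ to second order, because it is stationary in $\Gamma_A,\Gamma_B$ at $(z,s)$. For general $k$, its second-order Taylor polynomial is the trace of the scalar one, because two factors commute under the trace. Lemma \ref{lem:convex} gives
\[
I\ge\mathcal L(Z)+c\,\|\Sigma-s-s_x\xi_A-s_y\xi_B\|^2-Cr^3 ,
\]
where $s_x,s_y$ are partial derivatives. By \eqref{eq:taylor} and $\rho(z_0)>0$, this is at least $2\sum L_n(\lambda_j)+cr^2-C/n$.

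Next take $\Gamma_A=\kappa_A-\epsilon\sum_jt^j\kappa_A^{-1}D_j$, where the $D_j$ are the differences in the definition of $\dev$, and define $\Gamma_B$ likewise. For a small constant $\epsilon$ this gives $I\ge2\sum L_n(\lambda_j)+c\dev^2-Cr^2$. A convex combination of the two bounds is \eqref{eq:rate}.

If $r\ge r_0$ and $\delta$ is much smaller than $r_0$, then some eigenvalue $\varsigma_j$ of $\Sigma$ is far from $s$. In an eigenbasis of $\Sigma$, take $\Gamma_A=\diag(\kappa_p^{z_0,\varsigma_j}+\epsilon)$, and likewise $\Gamma_B$. Then $I\ge\sum_j\Phi(z_0,\varsigma_j)-C(\epsilon+\delta)-o(1)$. By Lemma \ref{lem:convex} this exceeds $2kL(z_0)$ by a positive constant, so \eqref{eq:rate} holds again.

The first two assertions follow from \eqref{eq:upperY}, \eqref{eq:rate} and Lemmas \ref{lem:kr} and \ref{lem:cheb}. For the last, take $k=1$ and $z=\lambda$. Using only quadratic polynomials, the same argument gives $I\ge2L_n(\lambda)$ for $\lambda\in\mathcal D$. Since $\chi'(\lambda)=\det(\lambda-Y)$, the expected number of eigenvalues with $\Sigma\ge c$ that violate \eqref{eq:lower} is at most $n^{C_0-2C}$, for a fixed $C_0$.
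\end{proof}

\begin{proposition}\label{prop:local}
If $\sqrt{\log n/n}\ll\delta_n\ll1$, then the number of eigenvalues in $D(z_0,\delta_n)$, divided by $\pi\rho(z_0)n\delta_n^2$, tends to $1$ in probability.
\end{proposition}

\begin{proof}
Put $\psi=nL_n-\log|\chi|$. By \eqref{eq:upper}, $\psi\ge-C\log n$. By \eqref{eq:upper}, \eqref{eq:lower} and Cauchy's estimate, $|\chi(w)|\ge\frac12|\chi'(\lambda)||w-\lambda|$ for $|w-\lambda|\le3n^{-C'}$, where $C'$ is large. So the small discs $D(\lambda,n^{-C'})$ are disjoint, and $\psi<\eta:=C''\log n$ on their boundaries.

Outside these discs, $\nabla^2\psi\ge4cn$. The function equal to $\max(\psi,\eta)$ outside them and to $\eta$ inside them is therefore subharmonic. By Lemma \ref{lem:global} it is $o(n)$ in $L^1$, hence locally uniformly.

Suppose that $\psi(w)>\eta$ at a point $w$ near $z_0$ and outside the small discs. The maximum principle for $\psi-cn|\cdot-w|^2$ gives a point outside the small discs, at a fixed distance from $w$, at which $\psi\ge c'n$. This is a contradiction. So near $z_0$, with high probability, $|\psi|\le C\log n$ outside the small discs, and the integral of $|\psi|$ over them is $O(n^{-2})$.

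For a fixed test function rescaled to a function $\varphi$ on $D(z_0,\delta_n)$, we conclude that
\[
\sum_\lambda\varphi(\lambda)-n\int\varphi\rho_n=-\frac1{2\pi}\int\psi\,\nabla^2\varphi=O(\log n).
\]
Approximating the indicator of the disc from above and below finishes the proof.
\end{proof}

\section{Moving Finitely Many Eigenvalues}\label{sec:move}

We first work in a single fibre. Take any sequence of base points with $\dev\to0$. Since the sequence is arbitrary, the estimates below are uniform over such base points.

Let $P',Q'$ be the compressions of $P,Q$ to $\cV^\perp$, so that $Y=P'+iQ'$. Write $\cV^\perp=\mathcal B\oplus\cW$, where $\mathcal B$ is the range of $b_A$, and let $\Pi$ be the projection onto $\cW$. Along the fibre, $P'$ is constant and $Q'$ is conjugated by a Haar unitary of $\cW$.

A bounded vector in $\cV^\perp$ is a \emph{$P$-vector} if it is constant along the fibre, and a \emph{$Q$-vector} if it is $U$ times a constant vector. We call both kinds \emph{fixed}. Since $\dev\to0$ and the support of $\mu_q$ has at least $3$ points, the matrix $(V_B^*B^{i+j}V_B)_{i,j=0}^2$ is bounded below. So $\Pi Q'$ is bounded below on $\mathcal B$. Taking adjoints,
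\begin{equation}\label{eq:span}
\text{every bounded vector of $\mathcal B$ is $Q'v_1+v_2$, with $Q$-vectors $v_1,v_2\in\cW$.}
\end{equation}
A \emph{null sequence} is a bounded sequence $w\in\cV^\perp$ with $(Y-z_0)w\to0$.

\begin{lemma}\label{lem:null}
Given finitely many fixed vectors $u$, there is a subset $\mathcal G$ of the fibre, of measure $1-O(e^{-\sqrt n})$, with the following property. For any sequence $U\in\mathcal G$ and any null sequence $w$:
\begin{enumerate}
\item $\langle u,w\rangle\to0$;
\item if $(P'-x_0)w\to0$, then $w\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in\cW$ be a $P$-vector. Consider an alternating product of centered continuous functions of $P'$ and $Q'$ whose rightmost factor is a function of $Q'$, and apply it to $v$. By induction on the length and (H3), the component in $\mathcal B$ tends to $0$ at each stage. So every factor may be compressed to $\cW$. By (H3) again, the inner product of the result with $v$ tends to $0$ in probability.

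Take $\mathbf y$ from Lemma \ref{lem:factor} at $z_0$, and let $\mathbf v=(v,0)$ or $(0,v)$. For $j\le j'$, successive centering writes $\mathbf y^j\mathbf y^{*j'}$ as $\delta_{jj'}$ plus a matrix of linear combinations of such products. Hence
\[
\langle\mathbf y^{*j}\mathbf v,\mathbf y^{*j'}\mathbf v\rangle-\delta_{jj'}\|v\|^2\to0 .
\]
By (H1) and a diagonal argument, this holds for all $j,j'$ on a set of measure $1-O(e^{-\sqrt n})$.

For a null sequence $w$ we have $\mathbf H(w,0)\to0$. By \eqref{eq:factor}, the vector $\mathbf x=\mathbf a(P')(w,0)$ satisfies $\mathbf y\mathbf x-\mathbf x\to0$. So for every $m$,
\[
\langle\mathbf v,\mathbf x\rangle=\Big\langle\frac1m\sum_{j=1}^m\mathbf y^{*j}\mathbf v,\mathbf x\Big\rangle+o(1)=O(m^{-1/2})+o(1).
\]
The first component of $\mathbf x$ is a non-zero multiple of $w$, because $g_3>0$. The second is a multiple of $w$ minus $P'w$. Thus $\langle v,w\rangle\to0$ and $\langle P'v,w\rangle\to0$. Symmetrically, $\langle v,w\rangle\to0$ and $\langle Q'v,w\rangle\to0$ for $Q$-vectors $v\in\cW$. Together with \eqref{eq:span}, this proves (1).

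In (2) we also have $(Q'-y_0)w\to0$, and $w-\Pi w\to0$ by (1). Take the spectral subspaces of $P',Q'$ for short intervals around $x_0,y_0$. Then $w$ is asymptotically contained in both of their images under $\Pi$. Since $z_0\notin E$, (H2) gives $w\to0$.
\end{proof}

A \emph{circle} in the fibre is a curve $\phi\mapsto e^{i\phi H}U$ or $\phi\mapsto Ue^{i\phi H}$. Here $H$ is a constant Hermitian matrix of rank at most $2$, with eigenvalues in $\{0,\pm1\}$, that annihilates $E_A$ or $E_B$ respectively. On a circle, $\det(z'-Y)$ is a trigonometric polynomial of bounded degree, for every $z'$.

\begin{lemma}\label{lem:iso}
Let $\mathbb P'$ be a probability measure on the fibre whose density is a trigonometric polynomial of bounded degree on every circle. Let $z'\to z_0$, let $R=(z'-Y)^{-1}$, and let $u,u'$ be fixed vectors. For a set $\mathcal G$ as in Lemma \ref{lem:null},
\[
\int_{\mathcal G}\big|n^{-1/2}\langle u',Ru\rangle\big|^{1/2}d\mathbb P'\to0 .
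\]
\end{lemma}

\begin{proof}
Assume for now that $\det(z'-Y)$ does not vanish on the whole fibre. Let $v\in\cW$ be a unit $P$-vector. We claim that on $\mathcal G$,
\begin{equation}\label{eq:comm}
\|Rv\|+\|R(P'-x_0)v\|\le C(1+\|\Pi[P',R]v\|).
\end{equation}
If not, divide $Rv$ and $R(P'-x_0)v$ by the left side. Along a subsequence this gives null sequences $w_1,w_2$ with $\|w_1\|+\|w_2\|=1$ and $\Pi((P'-x_0)w_1-w_2)\to0$. By Lemma \ref{lem:null}(1), applied to $\mathcal B$ and $P'\mathcal B$, we may drop $\Pi$. On the other hand,
\[
2\langle w_2,(P'-x_0)w_1\rangle=\langle w_2,(Y-z_0)w_1\rangle+\langle(Y-z_0)w_2,w_1\rangle\to0 .
\]
So $w_2\to0$ and $(P'-x_0)w_1\to0$. This contradicts Lemma \ref{lem:null}(2).

Since $[Q',R]=i[P',R]$, the logarithmic derivative of $D=\det(z'-Y)$ along the circle $e^{i\phi H}U$ has modulus $|\Tr H[P',R]|$. A non-zero trigonometric polynomial of bounded degree satisfies $\int|D'/D|^{1/2}d\phi\le C$, as one sees by factoring it. On each circle, the density of $\mathbb P'$ is at most a constant times its mean. Hence
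\[
\E'|\Tr H[P',R]|^{1/2}\le C .
\]
Take $H=vv^*$, and $H=vv'^*+v'v^*$ for unit vectors $v'\in\cW$ orthogonal to $v$. Using both $v'$ and $iv'$ gives $\E'|\langle v',[P',R]v\rangle|^{1/2}\le C$. Averaging over a uniformly distributed $v'$ gives $\E'\|\Pi[P',R]v\|^{1/2}\le Cn^{1/4}$.

Both estimates hold with $P$ and $Q$ exchanged. By \eqref{eq:comm} and \eqref{eq:span}, it follows that for every fixed vector $u$,
\begin{equation}\label{eq:vector}
\int_{\mathcal G}\|Ru\|^{1/2}d\mathbb P'\le Cn^{1/4}.
\end{equation}
Now $Ru/(\sqrt n+\|Ru\|)$ is a null sequence. So $|\langle u',Ru\rangle|\le o(1)(\sqrt n+\|Ru\|)$ on $\mathcal G$, and the assertion follows.

Finally, $z'$ cannot be an eigenvalue of $Y$ on the whole fibre. Otherwise \eqref{eq:vector}, for a generic $u$, would fail at points sufficiently close to $z'$.
\end{proof}

Put $\ell=(\pi\rho_n(z)n)^{-1/2}$, $\zeta_j=(\lambda_j-z)/\ell$ and $\mathsf t=T/\ell$. There is a holomorphic quadratic polynomial $\mathfrak h$ with $n\mathcal L(z+\ell w)=|w|^2+2\Re\mathfrak h(w)$. To each tuple we attach the entire function $f$ and the weight $\mathcal E$ given by
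\begin{gather*}
f(w)=e^{-\mathfrak h(w)}\det(z+\ell w-Y),\\
\mathcal E(\zeta,\mathsf t,f)=e^{-\Tr\mathsf t\mathsf t^*}\prod_{i<j}|\zeta_i-\zeta_j|^2\prod_j|f(\zeta_j)|^2e^{-|\zeta_j|^2}.
\end{gather*}
The zeros of $f$ are the other rescaled eigenvalues. Let $\mathcal T_r$ be the set of tuples with all $|\zeta_j|\le r$.

\begin{proposition}\label{prop:move}
Fix $r$ and a bounded upper triangular $k\times k$ matrix $S$. Outside a negligible subset of $\mathcal T_r$ there is an injective map $\Theta$ of tuples that sends $Z$ to $Z+\ell S$ and satisfies
\begin{equation}\label{eq:move}
\Theta^*\M_k=(1+o(1))\,\frac{\mathcal E\circ\Theta}{\mathcal E}\,\M_k .
\end{equation}
Let $f^\Theta$ be the function attached to the image tuple, and let $w$ be a bounded function of the base point. After removing a further negligible set,
\begin{equation}\label{eq:same}
\int_{\mathcal T_r}\big|\log|f^\Theta(w)/f(w)|\big|\,d\M_k=o(\M_k(\mathcal T_r)).
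\end{equation}
These statements are uniform for bounded $S$ and $w$.
\end{proposition}

\begin{proof}
\emph{Step 1: the domain.} Outside a negligible set, $\dev\le n^{-1/3}$ on $\mathcal T_r$. For $k=1$ this is Lemma \ref{lem:ld}. Suppose it holds for $k$. The last basis vector $v$ of a $(k+1)$-tuple is an eigenvector of the matrix $Y$ of the first $k$ eigenvalues, so it is a null sequence. The last column of $T$ is $2b_A^*v$. By Lemmas \ref{lem:null} and \ref{lem:ld}, it tends to $0$ outside a negligible set. Hence $\|Z-z_0\|\to0$, and Lemma \ref{lem:ld} applies to $k+1$.

\emph{Step 2: a flow on base points.} Expand the polynomial for $A$ at a nearby point $z'$ as $\sum_jc_j(z')(t-x)^j$, with $x$ held fixed. For a function $F$ of $z'$, write
\[
\dot F=F_x(z)\Re S+F_y(z)\Im S .
\]
Put $m_j=V_A^*(A-x)^jV_A$. On base points, $(m_0,m_1,m_2)=(1,\xi_A,\Sigma+\xi_A^2)$. We use primes for the corresponding quantities for $B$. On unconstrained pairs of $n\times k$ matrices, consider the flow
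\[
\dot V_A=\sum_{j=0}^2\frac{(A-x)^j}{\kappa_A(A)}V_AC_j,\qquad\dot V_B=\sum_{j=0}^2\frac{(B-y)^j}{\kappa_B(B)}V_BC_j' ,
\]
with Hermitian coefficients. Set $C_2=-\frac12\dot c_2$, and determine the other five coefficients by
\[
\dot m_0=\dot m_0'=0,\quad\dot m_1=\Re S,\quad\dot m_1'=\Im S,\quad(m_2-m_1^2)^{\textstyle\cdot}=(m_2'-m_1'^2)^{\textstyle\cdot}.
\]
These are linear equations. In the notation of Lemma \ref{lem:ift},
\[
\dot m_l=2\sum_jh_{l+j}C_j+O\Big(\dev\sum_j\|C_j\|\Big).
\]
The upper $2\times2$ block of $\mathsf H_p$ and the whole of $\mathsf H_q$ are invertible, so there is a unique smooth solution. Differentiating the equations of a solution gives $-\sum_jh_{l+j}\dot c_j=(0,\Re S,\dot s)_l$, and similarly for $B$. Therefore
\[
C_j=-\tfrac12\dot c_j+O(\dev),\qquad C_j'=-\tfrac12\dot c_j'+O(\dev),\qquad\dot\Sigma=\dot s+O(\dev).
\]
The flow preserves every constraint function in $\mathfrak m_k$, and $\dot Z=S$. We run it for time $\ell$. During this time $\dev\le2n^{-1/3}$.

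\emph{Step 3: its Jacobian.} Put $\bar m=(1,0,s)$. The divergence in $V_A$ is $2n\sum_j\bar m_j\Tr C_j+O(1)$. The error comes from differentiating the $C_j$, which are smooth functions of the matrices appearing in $\dev$, along boundedly many bounded linear vector fields. We also have the exact identity $\sum_lc_l\Tr\dot m_l=2\sum_j\Tr m_jC_j$. So up to $O(n^{-2/3})$, the divergence divided by $n$ is
\begin{multline*}
\sum_lc_l\Tr\dot m_l-2\sum_j\Tr(m_j-\bar m_j)C_j\\
=c_1\Tr\dot\xi_A+\Tr\xi_A(\dot c_1+2c_2\dot\xi_A)+c_2\Tr\dot\Sigma+\Tr(\Sigma-s)\dot c_2 .
\end{multline*}
The same holds for $B$. To the same accuracy, the factor $\det\Sigma^{2k-n}$ contributes
\[
-s^{-1}\Tr\dot\Sigma+s^{-2}\Tr(\Sigma-s)\dot s .
\]
Since $c_2+c_2'=1/s$ at every $z'$, all terms containing $\Sigma$ cancel. By Lemma \ref{lem:ift},
\[
c_1=-2\partial_xL_n,\qquad \dot c_1+2c_2\dot\xi_A=-2(\partial_xL_n)^{\textstyle\cdot},
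\]
and likewise for $B$ with $\partial_y$. So the remaining terms are minus the derivative of $\mathcal L(Z)$ along the flow.

Thus, apart from the factor $\prod|\lambda_i-\lambda_j|^2$, the Jacobian of the flow with respect to $\mathfrak m_k$ is
\[
\exp\big(-n\mathcal L(Z+\ell S)+n\mathcal L(Z)+O(n^{-1/6})\big).
\]

\emph{Step 4: the fibres.} The frames $E_A,E_B$ move by $O(n^{-1/2})$. Choose unitaries $O_A,O_B$, depending only on the base point, that carry the old frames to the new ones. They can be chosen so that $O_A-1$ and $O_B-1$ have rank at most $4k$ and norm $O(n^{-1/2})$. Let $\Theta$ send $U$ to $O_AUO_B^*$. This map preserves the Haar measures of the fibres and sends circles to circles. Lemma \ref{lem:kr}, Step 3 and \eqref{eq:taylor} now give \eqref{eq:move}.

Conjugated by $O_A^*$, the new matrix is $O_A^*AO_A+iUO_B^*BO_BU^*$. So the new lower block is unitarily equivalent to $Y+n^{-1/2}\sum_au_au_a'^*$, with boundedly many fixed vectors $u_a,u_a'$. Hence
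\[
\frac{f^\Theta(w)}{f(w)}=\det\Big(\delta_{ab}-n^{-1/2}\langle u_a',(z+\ell w-Y)^{-1}u_b\rangle\Big).
\]
The conditional density of $\M_k$ on the fibre is proportional to $\prod_j|\det(\lambda_j-Y)|^2$, so Lemma \ref{lem:iso} applies. It bounds the positive part of the logarithm in \eqref{eq:same}. For the negative part, write $f/f^\Theta$ in the same way, using the resolvent of the new block. Then apply Lemma \ref{lem:iso} in the new fibre, to the image of the same conditional measure. By Lemma \ref{lem:ld}, the complements of the sets $\mathcal G$ used here are negligible.
\end{proof}

\section{The Local Statistics of $X_n$}\label{sec:main}

Write $\mathcal K(\zeta,\zeta')=\pi^{-1}\exp(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)$ for the Ginibre kernel. We regard $f$ as a non-zero entire function modulo scalars, with the topology of locally uniform convergence. When a representative is needed, we normalize it in $L^2$ of the unit disc.

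\begin{proposition}\label{prop:gibbs}
For every sequence of centres $z_n\to z_0$ and all $k,r$, the masses $\M_k(\mathcal T_r)$ are bounded, and $(\zeta,\mathsf t,f)$ is tight on $\mathcal T_r$. Every subsequential limit of the image of $\M_k$ has the form
\begin{equation}\label{eq:gibbs}
\mathcal E(\zeta,\mathsf t,f)\,d\zeta\,d\mathsf t\,d\nu_k(f)
\end{equation}
for some measure $\nu_k$.
\end{proposition}

\begin{proof}
\emph{Step 1: tightness after normalization.} Suppose that $M_n\ge1$ and that $\M_k(\mathcal T_r)/M_n$ is bounded for every $r$. We work with $\M_k/M_n$. Since $\Theta$ is injective and maps $\mathcal T_r$ into some $\mathcal T_{r'}$, equation \eqref{eq:move} shows that $(\mathcal E\circ\Theta)/\mathcal E$ has bounded integral on $\mathcal T_r$. Take $S$ to be $\pm1$ or $\pm i$ times an off-diagonal matrix unit. Together with \eqref{eq:same}, this shows that $\mathsf t$ is tight.

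Next put
\[
F_j(w)=\frac{f(w)\prod_{i\ne j}(w-\zeta_i)}{f(\zeta_j)\prod_{i\ne j}(\zeta_j-\zeta_i)},
\]
and let $S$ be $w$ times the $j$-th diagonal matrix unit. In the same way, $\log^+|F_j(\zeta_j+w)|$ has bounded integral, locally uniformly in $w$. The negligible sets, which depend on $w$, do no harm: on the event \eqref{eq:lower} with $d=k+1$, the integrand is $O(n)$.

Integrate in $w$ and use subharmonicity. It follows that the supremum of $|F_j|$ on each disc is tight. Since $F_j(\zeta_j)=1$, Montel's theorem shows that $f$ is tight and that $\mathcal E>0$ almost everywhere in the limit. By Jensen's formula, the number of zeros of $f$ in each disc is tight.

\emph{Step 2: bounded masses.} Let $N(z)$ count the eigenvalues within $n^{-1/2}$ of $z$. Suppose that $\E N(z_n)^k\to\infty$ along a subsequence. Choose $z_n'$ to maximize $e^{-\sqrt n|z-z_n|}\E N(z)^k$ up to a factor $2$. Since $N\le n$, we have $z_n'\to z_0$. Moreover $M_n=\E N(z_n')^k\to\infty$, and
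\[
\E N(z)^k\le2e^{\sqrt n|z-z_n'|}M_n .
\]
So Step 1 applies at the centres $z_n'$. The $k$-tuples in $D(z_n',n^{-1/2})$ have total mass $(1-o(1))M_n$. By Step 1, for a large constant $K$, those with $N(z_n')>K$ have mass at most $M_n/2$. The others have mass at most $K^k$. This is a contradiction. Covering a disc by smaller ones gives the bound for every $r$, so we may take $M_n=1$ in Step 1.

\emph{Step 3: the limit.} By \eqref{eq:same} and subharmonicity, $f^\Theta$ is also tight, and in any joint limit $|f^\Theta|=|f|$. So $f^\Theta$ and $f$ have the same limit modulo scalars. Let $\M^\infty$ be a limit of $\M_k$. By \eqref{eq:move} and Fatou's lemma, the $\sigma$-finite measure $\M^\infty/\mathcal E$ dominates its translate by $S$ in the variables $(\zeta,\mathsf t)$. The same holds for $-S$, so this measure is translation invariant. It is therefore the product of Lebesgue measure and a measure $\nu_k$.
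\end{proof}

We can now combine the results. For distinct simple eigenvalues indexed by $J=(j_1,\dots,j_k)$, let $Z_J$ be the upper triangular matrix of $X_n$ in the Gram--Schmidt basis of their eigenvectors. As before, the basis vectors are given independent uniform phases.

\begin{theorem}\label{thm:main}
Let $X_n=A_n+iU_nB_nU_n^*$, where $U_n$ is Haar unitary and $A_n,B_n$ are deterministic Hermitian matrices with bounded norms and limiting spectral distributions $\mu_p,\mu_q$. Assume that neither limit is a point mass and that they do not both consist of $2$ atoms. Then the Brown measure of $p+iq$ is carried by a finite set and the open set $\Omega$ of Definition \ref{def:bulk}, on which it has a positive analytic density $\rho$.

Let $z_0\in\Omega$ and $\sqrt{\log n/n}\ll\delta_n\ll1$. With probability tending to $1$, all eigenvalues near $z_0$ are simple. There are deterministic sets $\mathcal S_n\subset D(z_0,\delta_n)$, of relative area tending to $1$, such that the following holds for every sequence $z_n\in\mathcal S_n$.

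Let $k\ge1$. Let $\varphi$ be a bounded continuous function of an upper triangular $k\times k$ matrix that vanishes when the diagonal lies outside a compact set. Then
\[
\E\sum_J\varphi\Big(\sqrt{\pi\rho(z_0)n}\,(Z_J-z_n)\Big)\longrightarrow\int_{\C^k}\E\,\varphi(\diag(\zeta)+\mathsf G)\,\det[\mathcal K(\zeta_i,\zeta_j)]_{i,j=1}^k\,d\zeta ,
\]
where $\mathsf G$ is strictly upper triangular with independent standard complex Gaussian entries. Also, the points $\sqrt{\pi\rho(z_0)n}\,(\lambda_j-z_n)$ converge in distribution to the Ginibre point process.
\end{theorem}

\begin{proof}
The statement about the Brown measure is contained in Propositions \ref{prop:potential} and \ref{prop:full}. Simplicity follows from \eqref{eq:lower}.

Take any centres $z_n\to z_0$. Since $\rho_n(z_n)\to\rho(z_0)$, we may rescale by $\ell$. By Proposition \ref{prop:gibbs}, along a subsequence all the $\M_k$ converge, and the rescaled eigenvalues converge to a point process $\Xi$ together with all correlation measures. By \eqref{eq:gibbs}, the limit of $\mathsf t$ has the law of $\mathsf G$ and is independent of $(\zeta,f)$. It remains to identify $\Xi$.

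Fix $R>0$. Restrict \eqref{eq:gibbs} to $\zeta\in D(0,R)^k$ and to functions $f$ without zeros in $D(0,R)$, and divide by $k!$. The intensity of $\Xi$ is absolutely continuous, so almost surely no point lies on the boundary circle. By Hurwitz's theorem, the restricted measure is therefore the law of $\Xi\cap D(0,R)$ on the event that it has exactly $k$ points. Given $k$ and $f$, these points have density proportional to
\[
\prod_{i<j}|\zeta_i-\zeta_j|^2\prod_j|f(\zeta_j)|^2e^{-|\zeta_j|^2}.
\]
This is the determinantal process whose kernel $K$ projects $L^2(D(0,R))$ onto the span of $\zeta^jf(\zeta)e^{-|\zeta|^2/2}$, $0\le j<k$. For $k=0$ put $K=0$.

Let $\mathcal K_R$ be the kernel of the projection onto all square-integrable functions of the form $F(\zeta)e^{-|\zeta|^2/2}$ with $F$ holomorphic in $D(0,R)$. Then $0\le K\le\mathcal K_R$. Expanding in monomials shows that $\mathcal K_R\to\mathcal K$ locally uniformly as $R\to\infty$. In particular, the intensity of $\Xi$ is at most $1/\pi$.

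Let $N_r(z)$ count the eigenvalues within $r(\pi\rho(z_0)n)^{-1/2}$ of $z$. Since the centres were arbitrary, we have shown that
\[
\limsup_n\sup_{z\in D(z_0,\delta_n)}\E N_r(z)\le r^2 .
\]
By Proposition \ref{prop:local}, the average of $\E N_r(z)$ over this disc is at least $r^2-o(1)$. A diagonal argument gives sets $\mathcal S_n$, of relative area tending to $1$, on which $\E N_r(z)\to r^2$ uniformly for every integer $r$.

Now let $z_n\in\mathcal S_n$. Then $\Xi$ has intensity exactly $1/\pi$. Hence, for each $r$,
\[
\E\int_{D(0,r)}(\mathcal K_R-K)(\zeta,\zeta)\,d\zeta\to0\qquad\text{as }R\to\infty .
\]
The kernel $\mathcal K_R-K$ is positive semidefinite, so its off-diagonal values are bounded by the geometric means of its diagonal values. All these kernels are uniformly bounded on $D(0,r)^2$. Letting $R\to\infty$, the correlation functions $\E\det[K(\zeta_i,\zeta_j)]$ of $\Xi$ therefore equal $\det[\mathcal K(\zeta_i,\zeta_j)]$. These determine the Ginibre process. Every subsequence has the same limit, which completes the proof.
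\end{proof}

Finally, we record the law of the angle between neighboring eigenvectors. It is the law found for the Ginibre ensemble in \cite{BZ,BD}, with the scale fixed by the Brown density.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, let $z_n\in\mathcal S_n$. Let $\lambda,\lambda'$ be the two eigenvalues nearest to $z_n$, and let $\vartheta$ be the angle between their eigenvectors. Then
\[
\pi\rho(z_0)\,n\,|\lambda-\lambda'|^2\cot^2\vartheta
\]
converges in distribution to an exponential variable of mean $1$, independent of the limiting point process.
\end{corollary}

\begin{proof}
In the Schur basis the eigenvectors are $(1,0)$ and $(T_{12},\lambda'-\lambda)$, so $|\lambda-\lambda'|\cot\vartheta=|T_{12}|$. Being the nearest pair is a condition on $(\zeta,f)$ alone. Its boundary has measure zero in the limit, and the nearest pair is tight by Theorem \ref{thm:main}. The claim follows from \eqref{eq:gibbs} with $k=2$.
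\end{proof}

\end{document}
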